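\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Herm}{Herm}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\epsmach}{\epsilon_{\text{mach}}}

\begin{document}

\title{Shortest sum-of-products formulas for the discriminant\\ of $3 \times 3$ matrices}
\author{Claude}
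\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To keep closed-form eigenvalues accurate near a double eigenvalue, the discriminant $\Delta$ is
written as a sum of products whose factors all vanish on the diagonalizable matrices with a repeated
eigenvalue. The formula of Habera and Zilian for real $3 \times 3$ matrices has 14 such products. We
show that the minimal number is four. The four-term formula has cubic factors with integer
coefficients. Three products are excluded by a topological obstruction, even for factors that are
only continuously differentiable. The same obstruction, together with a second identity, shows that
the discriminant of a Hermitian $3 \times 3$ matrix is a sum of seven squares of real polynomials
and of no fewer, where the previous bound was twenty. The minimal number of squares is thirteen for
quaternion Hermitian $3 \times 3$ matrices and five for real symmetric $4 \times 4$ matrices. In the
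standard model of floating-point arithmetic, we prove that the four-term formula gives forward
stable eigenvalues for matrices with real spectrum and a well-conditioned eigenbasis.
\end{abstract}

\noindent\textbf{Keywords:} discriminant, $3 \times 3$ matrices, sums of squares, closed-form
eigenvalues, numerical stability

\section{Introduction and motivation}

Let $\A \in \R^{3 \times 3}$ be diagonalizable with real spectrum, and write
$\dev(\A) = \A - \frac13 \tr(\A) \mb I$. The invariants
\begin{equation}
    I_1 \coloneqq \tr(\A), \quad
    J_2 \coloneqq \tfrac12 \tr(\dev(\A)^2), \quad
    J_3 \coloneqq \det(\dev(\A)), \quad
    \Delta \coloneqq \prod_{i<j} (\lambda_i - \lambda_j)^2 = 4 J_2^3 - 27 J_3^2
\end{equation}
give the eigenvalues in the trigonometric form
\begin{equation}
    \lambda_k = \frac13 \left( I_1 + 2 \sqrt{3 J_2} \cos \frac{\varphi + 2 \pi k}{3} \right),
    \qquad
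    \varphi \coloneqq \arg \left( 27 J_3 + \iu \sqrt{27 \Delta} \right) \in [0, \pi],
    \qquad k \in \{1,2,3\}.
    \label{eq:trig}
\end{equation}
Because of the square root, an error in $\Delta$ of the order of the unit roundoff $\epsmach$ moves
a double eigenvalue by about $\epsmach^{1/2}$. The expression $4 J_2^3 - 27 J_3^2$ commits such an
error. The remedy is an identity
\begin{equation}
    \Delta = u_1 v_1 + \dots + u_\ell v_\ell
    \label{eq:sop}
\end{equation}
in which every factor vanishes when a diagonalizable matrix has a repeated eigenvalue. The rounding
error of each factor is then multiplied by a small number.

For real symmetric matrices such identities go back to Kummer~\cite{Kummer}, who wrote the
$3 \times 3$ discriminant as a sum of seven squares. Watson~\cite{Watson} needed only five.
Domokos~\cite{Domokos2011}, building on work of Lax~\cite{Lax}, proved that five squares are
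necessary, and that seven suffice for $4 \times 4$ matrices. Harari and Albocher~\cite{Harari} based
a direct eigenvalue solver for symmetric matrices on a sum of squares.

For complex Hermitian matrices, sums of squares were found by Newell~\cite{Newell},
Ilyushechkin~\cite{Ilyushechkin} and Parlett~\cite{Parlett}. The shortest one known to us is due to
Domokos~\cite[Cor.~7.3]{Domokos2013}. It has $2\binom{2n-1}{n-1}$ terms, which is twenty for $n = 3$.
By pairing the squares one obtains ten products, with complex coefficients, for arbitrary
$3 \times 3$ matrices. Gorodski~\cite{Gorodski} studied the corresponding upper bounds for
symmetric spaces.

The discriminant of a nonsymmetric real matrix can be negative, so real squares have to give way to
products. Habera and Zilian~\cite{HZ2021} condensed Parlett's Cauchy--Binet expansion to the
formula
\begin{equation}
    \Delta = \sum_{i=1}^{\ell} w_i \, u_i(\A) \, u_i(\A^\T)
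    \label{eq:sop-transposed}
\end{equation}
with $\ell = 14$, cubic polynomials $u_i$ and integer weights $w_i$. In~\cite{HZ2025} they rewrote it
in terms of differences of diagonal entries. Their benchmarks show forward stable eigenvalues for
well-conditioned eigenbases, and a proof of this observation is left there for future work.

The number 14 is a by-product of one particular expansion. In the present work we ask how many
products are really needed. To our knowledge this question has not been raised before, and the lower
bound for squares does not answer it: four products turn out to suffice for \emph{all} $3 \times 3$
matrices, although four squares do not suffice even for the symmetric ones. We prove that four is
optimal, and we find the exact minimum in the other cases listed in Table~\ref{tab:results}.

\begin{table}[htbp]
    \centering
    \caption{Number of terms in formulas for $\Delta$ with real polynomial factors that vanish on
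        the diagonalizable matrices with a repeated eigenvalue.}
    \label{tab:results}
    \smallskip
    \begin{tabular}{llccl}
        \toprule
        Matrices & Terms & Earlier formula & Minimum & Statement \\
        \midrule
        real $3 \times 3$ & products & 14 \cite{HZ2021,HZ2025} & 4 & Corollary~\ref{cor:general} \\
        real $3 \times 3$ & as in Eq.~\eqref{eq:sop-transposed} & 14 \cite{HZ2021,HZ2025} & 5 & Corollary~\ref{cor:general} \\
        real symmetric $3 \times 3$ & products & 5 \cite{Watson} & 4 & Corollary~\ref{cor:hermitian} \\
        complex Hermitian $3 \times 3$ & squares & 20 \cite{Domokos2013} & 7 & Corollary~\ref{cor:hermitian} \\
        quaternion Hermitian $3 \times 3$ & squares & -- & 13 & Corollary~\ref{cor:hermitian} \\
        real symmetric $4 \times 4$ & products & 7 \cite{Domokos2011} & 4 & Theorem~\ref{thm:4x4} \\
        real symmetric $4 \times 4$ & squares & 7 \cite{Domokos2011} & 5 & Theorem~\ref{thm:4x4} \\
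        \bottomrule
    \end{tabular}
\end{table}

The lower bounds 4, 7 and 13 have a common cause, namely that a projective plane has odd Euler
characteristic. They hold for continuously differentiable factors, so that higher degrees,
nonvanishing denominators and other smooth functions do not help. The use of characteristic classes
to exclude algebraic identities goes back to Stiefel~\cite{Stiefel}, and vector bundles were applied
to eigenvalue crossings by Friedland, Robbin and Sylvester~\cite{FRS}. The two lower bounds equal to
five use the theorem of Domokos on squares.

\section{Sum-of-products formulas}

Rows and columns are numbered from zero. The symbol $\K$ stands for the real numbers $\R$, the
complex numbers $\mathbb C$ or the quaternions $\mathbb H$, and
$\beta \coloneqq \dim_\R \K \in \{1, 2, 4\}$. We write $\Herm_n(\K)$ for the real vector space of
$n \times n$ matrices over $\K$ with $\A^* = \A$. Every such matrix is unitarily similar to a real
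diagonal matrix, whose entries are unique up to order and are the eigenvalues of $\A$ (see
\cite{Zhang} for quaternions). In all cases $\Delta = \prod_{i<j} (\lambda_i - \lambda_j)^2$.

A matrix is called \emph{degenerate} if it is diagonalizable and has a repeated eigenvalue. Let
$\mathcal V$ be $\R^{3 \times 3}$ or $\Herm_n(\K)$. A \emph{sum-of-products formula of length $\ell$}
on $\mathcal V$ is an identity \eqref{eq:sop} in which the $u_i$ and $v_i$ are real polynomials on
$\mathcal V$ that vanish at every degenerate matrix in $\mathcal V$. Constant weights can be absorbed
into the factors.

A \emph{sum-of-squares formula} is one with $u_i = v_i$ for all $i$. Here the vanishing condition is
automatic, since $\Delta = 0$ forces every real square to be zero. For products the condition is
essential. It is what distinguishes the formulas of interest from $4 J_2^3 - 27 J_3^2$.

\section{Four products for general matrices}
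\label{sec:four}

We take the factors from the Krylov determinant
\begin{equation}
    T_\A(\mb x) \coloneqq \det \left[ \mb x, \A \mb x, \A^2 \mb x \right]
    = \sum_{i,j=0}^{2} a_{ij} \, x_i^2 x_j + t \, x_0 x_1 x_2,
    \label{eq:krylov}
\end{equation}
which also underlies the construction of Domokos~\cite[Prop.~6.1]{Domokos2011}. Its coefficients
$a_{ij}$ and $t$ are cubic polynomials in $\A$. Those of $T_{\A^\T}$ are denoted by $a'_{ij}$ and
$t'$. All of them vanish at degenerate matrices, because $\mb I$, $\A$ and $\A^2$ are then linearly
dependent.

If $\A = \mb U \mb D \mb V$ with $\mb D = \diag(\lambda_1, \lambda_2, \lambda_3)$ and
$\mb V = \mb U^{-1}$ real, we can scale $\mb U$ so that $\det(\mb U) = 1$. Vandermonde's determinant
then gives
\begin{equation}
    T_\A(\mb x) = \delta \prod_{m=0}^{2} (\mb V \mb x)_m, \qquad
    T_{\A^\T}(\mb x) = \delta \prod_{m=0}^{2} (\mb U^\T \mb x)_m, \qquad
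    \delta \coloneqq \prod_{i<j} (\lambda_j - \lambda_i),
    \label{eq:krylov-factored}
\end{equation}
where $\delta^2 = \Delta$.

\begin{lemma}
    \label{lem:hessians}
    Fix $i \in \{0,1,2\}$, and let $\mb H$ and $\mb H'$ be the Hessian matrices of $T_\A$ and
    $T_{\A^\T}$ at the unit vector $\mb x = \mb e_i$. Then
    \begin{equation}
        \tr(\mb H \mb H') = 2 \Delta, \qquad (\mb H \mb H')_{ii} - \cof(\mb H)_{ii} = \Delta,
        \label{eq:hessians}
    \end{equation}
    where $\cof$ denotes the cofactor matrix.
\end{lemma}

\begin{proof}
    Both claims are polynomial identities. It suffices to prove them on the open set of matrices
    with three distinct real eigenvalues, where Eq.~\eqref{eq:krylov-factored} applies. Put
    $\mb y = \mb V \mb e_i$, $\mb z = \mb U^\T \mb e_i$ and $\omega_m = y_m z_m$, so that
    $\omega_0 + \omega_1 + \omega_2 = (\mb U \mb V)_{ii} = 1$. The Hessian of the monomial
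    $y_0 y_1 y_2$ and its cofactor matrix are
    \begin{equation}
        \mb K(\mb y) = \begin{bmatrix} 0 & y_2 & y_1 \\ y_2 & 0 & y_0 \\ y_1 & y_0 & 0 \end{bmatrix},
        \qquad
        \cof(\mb K(\mb y)) = \begin{bmatrix}
            -y_0^2 & y_0 y_1 & y_0 y_2 \\ y_0 y_1 & -y_1^2 & y_1 y_2 \\ y_0 y_2 & y_1 y_2 & -y_2^2
        \end{bmatrix}.
    \end{equation}
    By the chain rule, $\mb H = \delta \, \mb V^\T \mb K(\mb y) \mb V$ and
    $\mb H' = \delta \, \mb U \mb K(\mb z) \mb U^\T$. Hence
    \begin{equation}
        \mb H \mb H' = \Delta \, \mb V^\T \mb K(\mb y) \mb K(\mb z) \mb U^\T, \qquad
        \cof(\mb H) = \Delta \, \mb U \cof(\mb K(\mb y)) \mb U^\T.
    \end{equation}
    The first claim follows from $\tr(\mb K(\mb y) \mb K(\mb z)) = 2 \, \mb y^\T \mb z = 2$. For the
    second, put $\Omega = \omega_0 \omega_1 + \omega_0 \omega_2 + \omega_1 \omega_2$. Since
    $\mb K(\mb y) \mb y = 2 (y_1 y_2, y_0 y_2, y_0 y_1)^\T$, we have
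    \begin{equation}
        \begin{aligned}
            (\mb H \mb H')_{ii} & = \Delta \, (\mb K(\mb y) \mb y)^\T (\mb K(\mb z) \mb z) = 4 \Omega \Delta, \\
            \cof(\mb H)_{ii}    & = \Delta \, \mb z^\T \cof(\mb K(\mb y)) \mb z
            = (2 \Omega - \omega_0^2 - \omega_1^2 - \omega_2^2) \Delta = (4 \Omega - 1) \Delta,
        \end{aligned}
    \end{equation}
    and the difference of these two lines is $\Delta$.
\end{proof}

\begin{theorem}
    \label{thm:four}
    The identity
    \begin{equation}
        \Delta = t \, (2 t' - t) + 4 a_{01} (2 a'_{01} + a_{21}) + 4 a_{10} (2 a'_{10} + a_{20})
        - 4 a_{02} a_{12}
        \label{eq:four}
    \end{equation}
    is a sum-of-products formula of length four on $\R^{3 \times 3}$.
\end{theorem}

\begin{proof}
    Let $\{i,j,k\} = \{0,1,2\}$. With rows and columns in the order $i, j, k$, the Hessian at
    $\mb e_i$ is
    \begin{equation}
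        \mb H = \begin{bmatrix}
            6 a_{ii} & 2 a_{ij} & 2 a_{ik} \\ 2 a_{ij} & 2 a_{ji} & t \\ 2 a_{ik} & t & 2 a_{ki}
        \end{bmatrix},
    \end{equation}
    and $\mb H'$ is the same matrix with primes. Subtracting the second identity in
    Eq.~\eqref{eq:hessians} from the first gives
    \begin{equation}
        \Delta = (\mb H \mb H')_{jj} + (\mb H \mb H')_{kk} + \cof(\mb H)_{ii}
        = t \, (2 t' - t) + 4 \left( S_{ij} + S_{ik} + a_{ji} a_{ki} \right),
        \label{eq:three-identities}
    \end{equation}
    where $S_{ij} = S_{ji} \coloneqq a_{ij} a'_{ij} + a_{ji} a'_{ji}$. We add
    Eq.~\eqref{eq:three-identities} for $i = 0$ and $i = 1$ and subtract it for $i = 2$. The terms
    $S_{02}$ and $S_{12}$ cancel, which leaves
    \begin{equation}
        \Delta = t \, (2 t' - t) + 8 S_{01} + 4 \left( a_{10} a_{20} + a_{01} a_{21} - a_{02} a_{12} \right).
    \end{equation}
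    Collecting the multiples of $a_{01}$ and $a_{10}$ gives Eq.~\eqref{eq:four}. Each factor is a
    linear combination of coefficients of $T_\A$ and $T_{\A^\T}$, so it vanishes at degenerate
    matrices.
\end{proof}

Algorithm~\ref{alg:four} spells out the eight factors. As recommended in~\cite{HZ2025}, the diagonal
of $\A$ enters through differences alone.

\begin{algorithm}[H]
    \begin{algorithmic}
        \Require $\A \in \R^{3 \times 3}$
        \State $d_0 = A_{00} - A_{11}$, \ $d_1 = A_{00} - A_{22}$, \ $d_2 = A_{11} - A_{22}$
        \State $p_0 = A_{01} A_{10}$, \ $p_1 = A_{02} A_{20}$, \ $p_2 = A_{12} A_{21}$ \Comment{Shared quadratic terms}
        \State $q_0 = d_1 d_2$, \ $q_1 = d_0 d_2$, \ $q_2 = d_0 d_1$, \ $m = A_{01} A_{12}$, \ $m' = A_{21} A_{10}$
        \State $r = m A_{20} - m' A_{02}$, \ $s = (q_0 - p_0) d_0 + p_1 d_1 - p_2 d_2$
        \State $u_1 = s - 3 r$, \ $v_1 = s + 9 r$ \Comment{Cubic factors}
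        \State $u_2 = A_{20} (q_1 + p_0 + p_1 - 2 p_2) - m' (d_0 + d_1)$
        \State $v_2 = A_{02} (q_1 + 4 p_0 + p_1 - 5 p_2) - m (d_0 + 4 d_1)$
        \State $u_3 = A_{21} (-q_2 + p_0 - 2 p_1 + p_2) - A_{20} A_{01} (d_2 - d_0)$
        \State $v_3 = A_{12} (-q_2 + 4 p_0 - 5 p_1 + p_2) - A_{10} A_{02} (4 d_2 - d_0)$
        \State $u_4 = A_{10} (-q_0 + p_0 + p_1 - 2 p_2) - A_{12} A_{20} (d_0 + d_1)$
        \State $v_4 = A_{01} (-q_0 + p_0 - 2 p_1 + p_2) - A_{02} A_{21} (d_2 - d_0)$
        \State \Return $\Delta = u_1 v_1 + 4 (u_2 v_2 + u_3 v_3 + u_4 v_4)$ \Comment{Four products}
    \end{algorithmic}
    \caption{Four-term evaluation of the discriminant $\Delta$}
    \label{alg:four}
\end{algorithm}

\begin{lemma}
    \label{lem:algorithm}
    In exact arithmetic, the factors in Algorithm~\ref{alg:four} are
    \begin{equation}
        \mb u = (-t, \; a_{01}, \; -a_{10}, \; -a_{02}), \qquad
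        \mb v = (t - 2 t', \; 2 a'_{01} + a_{21}, \; -2 a'_{10} - a_{20}, \; a_{12}).
        \label{eq:factors}
    \end{equation}
    In particular, the algorithm evaluates Eq.~\eqref{eq:four}.
\end{lemma}

\begin{proof}
    Let $\mb B = \A^2$, and let $\varepsilon_{ijk}$ be the sign of the permutation $(i,j,k)$.
    Expanding the determinant \eqref{eq:krylov} along its first column gives, for $i \neq j$,
    \begin{equation}
        \begin{aligned}
            \varepsilon_{ijk} \, a_{ij} & = A_{ki} (B_{ii} - B_{jj}) - (A_{ii} - A_{jj}) B_{ki} + A_{ji} B_{kj} - A_{kj} B_{ji}, \\
            t & = \sum_{\varepsilon_{ijk} = 1} \left( A_{jj} B_{kk} - A_{kk} B_{jj} + A_{jk} B_{kj} - A_{kj} B_{jk} \right).
        \end{aligned}
    \end{equation}
    We insert $B_{ii} = A_{ii}^2 + A_{ij} A_{ji} + A_{ik} A_{ki}$ and
    $B_{ij} = A_{ij} (A_{ii} + A_{jj}) + A_{ik} A_{kj}$, and obtain $t = 3 r - s$ and
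    \begin{equation}
        \begin{aligned}
            \varepsilon_{ijk} \, a_{ij} = {} & A_{ki} \left[ (A_{ii} - A_{jj}) (A_{jj} - A_{kk})
            + A_{ij} A_{ji} + A_{ik} A_{ki} - 2 A_{jk} A_{kj} \right] \\
            & - A_{kj} A_{ji} (2 A_{ii} - A_{jj} - A_{kk}).
        \end{aligned}
    \end{equation}
    Transposing $\A$ gives $a'_{ij}$ and $t' = -3 r - s$. Eq.~\eqref{eq:factors} follows by
    substituting the indices and using $d_1 = d_0 + d_2$.
\end{proof}

\subsection{Discussion of the formula}

Algorithm~\ref{alg:four} uses 33 multiplications, not counting those by integer constants. The same
count for the 14-term algorithm of~\cite{HZ2025}, as printed and before common subexpressions are
eliminated, is 206.

As an exact example, take the family that contains the timing matrix of~\cite{HZ2025},
\begin{equation}
    \A = \begin{bmatrix} 0 & \eta & 1 + \eta \\ -1 & 1 + \eta & 1 + \eta \\ 1 & \eta & \eta \end{bmatrix},
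\end{equation}
with eigenvalues $-1$, $1$ and $1 + 2 \eta$. With $\zeta = \eta (1 + \eta)$, the algorithm produces
$\mb u = \zeta \, (-8, -4, -4, 4)$ and $\mb v = \zeta \, (16, -8, -8, -4)$. All eight factors go to
zero with the gap $2\eta$, and $\Delta = (-128 + 4 \cdot 48) \zeta^2 = 64 \zeta^2$, as it should be.

\section{Five symmetric terms and Hermitian matrices}
\label{sec:five}

Eq.~\eqref{eq:four} treats $\A$ and $\A^\T$ differently. The symmetric shape
\eqref{eq:sop-transposed} can be kept at the price of one more term. We partition the shifted matrix
as
\begin{equation}
    \A - A_{22} \mb I = \begin{bmatrix} \mb G & \mb b \\ \mb c^\T & 0 \end{bmatrix}
    \label{eq:partition}
\end{equation}
with a $2 \times 2$ block $\mb G$, and define
\begin{equation}
    \begin{gathered}
        \tau = G_{00} + G_{11}, \qquad g = G_{00} G_{11} - G_{01} G_{10}, \qquad
        \nu = \mb c^\T \mb b, \qquad h = 2 g + \nu, \\
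        \widetilde{\mb G} = \tau \mb I - \mb G, \qquad
        \mb R = h \mb G + \tau \, \mb b \mb c^\T, \qquad
        \mb f = h \mb b - \tau \, \widetilde{\mb G} \mb b.
    \end{gathered}
    \label{eq:blocks}
\end{equation}
For real $\A$ we also put $\xi = \det [\mb b, \widetilde{\mb G} \mb b]$. A prime again marks a
quantity evaluated at $\A^\T$. Transposition exchanges $\mb b$ and $\mb c$, and $\mb R' = \mb R^\T$.

\begin{theorem}
    \label{thm:five}
    The identity
    \begin{equation}
        \Delta = \tfrac14 (R_{00} - R_{11})^2 + R_{01} R_{10} + 4 f_0 f'_0 + 4 f_1 f'_1 + 27 \xi \xi'
        \label{eq:five}
    \end{equation}
    is a sum-of-products formula on $\R^{3 \times 3}$ of the shape \eqref{eq:sop-transposed} with
    $\ell = 5$.
\end{theorem}

\begin{proof}
    Put $k = \mb c^\T \widetilde{\mb G} \mb b$. The matrix \eqref{eq:partition} has the
    characteristic polynomial $\lambda^3 - \tau \lambda^2 + (g - \nu) \lambda + k$, and therefore
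    \begin{equation}
        \Delta = \tau^2 (g - \nu)^2 - 4 (g - \nu)^3 + \left( 4 \tau^3 - 18 \tau (g - \nu) \right) k - 27 k^2.
        \label{eq:disc-blocks}
    \end{equation}
    The first two terms of Eq.~\eqref{eq:five} add up to $\frac14 \tr(\mb R)^2 - \det(\mb R)$. We
    use the determinant of a rank-one update and the relation
    $\widetilde{\mb G}^2 = \tau \widetilde{\mb G} - g \mb I$ to get
    \begin{equation}
        \begin{aligned}
            \tfrac14 \tr(\mb R)^2 - \det(\mb R) & = \tau^2 (g + \nu)^2 - h^2 g - h \tau k, \\
            f_0 f'_0 + f_1 f'_1 & = \mb c^\T (h \mb I - \tau \widetilde{\mb G})^2 \mb b
            = h^2 \nu - 2 h \tau k + \tau^2 (\tau k - g \nu), \\
            \xi \xi' & = \det \begin{bmatrix} \nu & k \\ k & \tau k - g \nu \end{bmatrix}
            = \nu \tau k - g \nu^2 - k^2.
        \end{aligned}
    \end{equation}
    The sum of these lines with the weights $1$, $4$ and $27$ is
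    \begin{equation}
        \tau^2 (g - \nu)^2 + \left[ h^2 (4 \nu - g) - 27 g \nu^2 \right]
        + \left( 4 \tau^3 - 9 h \tau + 27 \nu \tau \right) k - 27 k^2.
    \end{equation}
    For $h = 2 g + \nu$ the square bracket equals $-4 (g - \nu)^3$, and the whole expression equals
    Eq.~\eqref{eq:disc-blocks}.

    It remains to check that the factors vanish. A degenerate matrix has the form
    $\A = \lambda \mb I + \mb y \mb z^\T$. Let $\bar{\mb y}$ and $\bar{\mb z}$ consist of the first
    two entries of $\mb y$ and $\mb z$, and put $\alpha = y_2 z_2$ and
    $\gamma = \bar{\mb z}^\T \bar{\mb y}$. Then $\mb G = \bar{\mb y} \bar{\mb z}^\T - \alpha \mb I$,
    $\mb b = z_2 \bar{\mb y}$ and $\mb c = y_2 \bar{\mb z}$, so that
    \begin{equation}
        \tau = \gamma - 2 \alpha, \qquad g = \alpha (\alpha - \gamma), \qquad \nu = \alpha \gamma,
        \qquad h = -\alpha \tau, \qquad \widetilde{\mb G} \mb b = -\alpha \mb b.
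    \end{equation}
    Hence $\mb R = \alpha^2 \tau \mb I$, $\mb f = \mb 0$ and $\xi = 0$. The same holds for the
    degenerate matrix $\A^\T$.
\end{proof}

On real symmetric matrices, Eq.~\eqref{eq:five} recovers the five-square result of
Watson~\cite{Watson} and Domokos~\cite{Domokos2011}. On complex Hermitian matrices it gives nine real
squares. An imaginary unit, however, allows the last term to be absorbed into the first two. For
$\A \in \Herm_3(\K)$ we use Eqs.~\eqref{eq:partition} and~\eqref{eq:blocks} with $\mb c^\T = \mb b^*$.
The scalars $\tau$, $g$, $\nu$ and $h$ are then real.

\begin{theorem}
    \label{thm:hermitian}
    Let $\K = \mathbb C$ or $\K = \mathbb H$, let $\A \in \Herm_3(\K)$, and put
    \begin{equation}
        \mb F = \mb b \, \iu \, \mb b^*, \qquad \mb Z = \mb R + \sqrt{27} \, (\mb G \mb F - \mb F \mb G).
    \end{equation}
    Then $\mb Z$ is Hermitian and
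    \begin{equation}
        \Delta = \tfrac14 (Z_{00} - Z_{11})^2 + |Z_{01}|^2 + 4 |f_0|^2 + 4 |f_1|^2.
        \label{eq:hermitian}
    \end{equation}
    This is a sum of $3 \beta + 1$ squares of real cubic polynomials, that is, seven for
    $\K = \mathbb C$ and thirteen for $\K = \mathbb H$.
\end{theorem}

\begin{proof}
    Since $\mb F^* = -\mb F$, the matrix $\mb Z$ is Hermitian. The first two terms of
    Eq.~\eqref{eq:hermitian} add up to the square of half the distance between its eigenvalues.

    Let $\mb W$ be a unitary $2 \times 2$ matrix over $\K$. Conjugating $\A$ with
    $\diag(\mb W, 1)$ replaces $\mb G$ by $\mb W \mb G \mb W^*$ and $\mb b$ by $\mb W \mb b$. It
    preserves $\tau$, $g$ and $\nu$, and so it replaces $\mb Z$ by $\mb W \mb Z \mb W^*$ and $\mb f$
    by $\mb W \mb f$. Both sides of Eq.~\eqref{eq:hermitian} are unchanged. We first choose $\mb W$
    so that $\mb b = (\rho, 0)^\T$ with real $\rho$. A second transformation
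    $\mb W = \diag(1, \omega)$ with $|\omega| = 1$ makes $G_{01}$ real.

    We may thus assume that $\A$ is real symmetric with $\mb b = (\rho, 0)^\T$. Then
    \begin{equation}
        \xi = -\rho^2 G_{01}, \qquad \mb F = \diag(\iu \rho^2, 0), \qquad
        \mb G \mb F - \mb F \mb G = \begin{bmatrix} 0 & \iu \xi \\ -\iu \xi & 0 \end{bmatrix}.
    \end{equation}
    The matrices $\mb Z$ and $\mb R$ have the same diagonal. As $\mb R$ is real,
    $|Z_{01}|^2 = R_{01}^2 + 27 \xi^2$, and Eq.~\eqref{eq:hermitian} reduces to
    Eq.~\eqref{eq:five}. Each of the three squared moduli is a sum of $\beta$ real squares.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

The lower bounds use only one family of degenerate matrices. Let $\mathcal P \subset \Herm_3(\K)$ be
the set of orthogonal projectors of rank one. It is a closed manifold of dimension $2 \beta$, the
projective plane over $\K$. To each $\mb P \in \mathcal P$ we attach the space
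\begin{equation}
    E_{\mb P} \coloneqq \left\{ \mb X \in \Herm_3(\K) : \mb X \mb P = \mb 0, \ \tr(\mb X) = 0 \right\}
\end{equation}
of perturbations that split the double eigenvalue of $\mb P$. These spaces form a real vector bundle
$E$ of rank $\beta + 1$ over $\mathcal P$.

We need the following facts from Milnor and Stasheff~\cite[\S 4 and Cor.~11.12]{MS}. The total
Stiefel--Whitney class $\mathsf w = 1 + \mathsf w_1 + \mathsf w_2 + \cdots$ is multiplicative under
direct sums and equals $1$ for a trivial bundle. The class $\mathsf w_k$ is zero if $k$ exceeds the
rank. The top class of the tangent bundle of a closed manifold evaluates to the Euler characteristic
modulo $2$.

\begin{lemma}
    \label{lem:bundle}
    If there are injective linear maps $L_{\mb P} : E_{\mb P} \to \R^\ell$ that depend continuously
    on $\mb P \in \mathcal P$, then $\ell \geq 3 \beta + 1$.
\end{lemma}

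\begin{proof}
    At $\mb P = \diag(0,0,1)$, the space $E_{\mb P}$ consists of the traceless matrices supported in
    the leading $2 \times 2$ block. The tangent space $T_{\mb P} \mathcal P$ consists of the
    matrices supported in the two off-diagonal blocks. By unitary invariance, every
    $\mb P \in \mathcal P$ satisfies
    \begin{equation}
        \Herm_3(\K) = \R \mb I \oplus \R \mb P \oplus T_{\mb P} \mathcal P \oplus E_{\mb P}.
    \end{equation}
    The first two summands are trivial line bundles, so
    $\mathsf w(T \mathcal P) \, \mathsf w(E) = 1$.

    The orthogonal complements of the images of the maps $L_{\mb P}$ form a bundle $E'$ of rank
    $\ell - \beta - 1$ such that $E \oplus E'$ is trivial. Hence
    $\mathsf w(E') = \mathsf w(E)^{-1} = \mathsf w(T \mathcal P)$. The projective plane has a cell
    decomposition with three cells, of dimensions $0$, $\beta$ and $2\beta$, so its Euler
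    characteristic is odd. Therefore $\mathsf w_{2 \beta}(E') \neq 0$, which forces
    $\ell - \beta - 1 \geq 2 \beta$.
\end{proof}

\begin{theorem}
    \label{thm:lower}
    Let $u_i$ and $v_i$, $1 \le i \le \ell$, be real, continuously differentiable functions on a
    neighborhood of $\mathcal P$ in $\Herm_3(\K)$. If they vanish on $\mathcal P$ and satisfy
    $\Delta = \sum_i u_i v_i$ on this neighborhood, then $\ell \geq 3 \beta + 1$.
\end{theorem}

\begin{proof}
    Let $\mb X \in E_{\mb P}$ be nonzero. On the kernel of $\mb P$ it has eigenvalues $\pm \mu$ with
    $\mu > 0$. For real $\eta$, the matrix $\mb P + \eta \mb X$ has the eigenvalues $1$ and
    $\pm \eta \mu$, so
    \begin{equation}
        \Delta(\mb P + \eta \mb X) = 4 \eta^2 \mu^2 (1 - \eta^2 \mu^2)^2.
    \end{equation}
    We divide the identity $\Delta = \sum_i u_i v_i$ by $\eta^2$ and let $\eta \to 0$. Since all
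    factors vanish at $\mb P$, their directional derivatives satisfy
    \begin{equation}
        \sum_{i=1}^{\ell} \mathrm D u_i(\mb P)[\mb X] \; \mathrm D v_i(\mb P)[\mb X] = 4 \mu^2 > 0.
        \label{eq:second-order}
    \end{equation}
    Thus $L_{\mb P} \mb X = (\mathrm D u_i(\mb P)[\mb X])_{i=1}^\ell$ is injective on $E_{\mb P}$,
    and Lemma~\ref{lem:bundle} applies.
\end{proof}

\emph{Remark (meaning of the bound).} At a single projector, Eq.~\eqref{eq:second-order} forces only
$\beta + 1$ terms, the codimension of an eigenvalue crossing. The other $2 \beta$ terms are needed
because one formula has to serve every orientation of the eigenspaces. The theorem makes no claim
about algorithms that branch between several formulas.

\begin{corollary}
    \label{cor:hermitian}
    The minimal length of a sum-of-products formula on $\Herm_3(\K)$ is $3 \beta + 1$. The minimal
    length of a sum-of-squares formula is seven on $\Herm_3(\mathbb C)$ and thirteen on
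    $\Herm_3(\mathbb H)$.
\end{corollary}

\begin{proof}
    The matrices in $\mathcal P$ are degenerate, so Theorem~\ref{thm:lower} gives the lower bounds.
    They are attained by Theorem~\ref{thm:four} for $\K = \R$ and by Theorem~\ref{thm:hermitian}
    otherwise.
\end{proof}

For real symmetric matrices the bound $3\beta + 1 = 4$ is not attained by squares.

\begin{theorem}[Domokos, 2011]
    \label{thm:domokos}
    The discriminant on $\Herm_3(\R)$ is not a sum of four or fewer squares of real polynomials.
\end{theorem}

\begin{proof}
    This is contained in \cite[Thm.~7.3]{Domokos2011}.
\end{proof}

\begin{corollary}
    \label{cor:general}
    The minimal length of a sum-of-products formula on $\R^{3 \times 3}$ is four. It remains four if
    the polynomial factors may have complex coefficients. Among the sum-of-products formulas of the
    shape \eqref{eq:sop-transposed} with real weights and real factors, the minimal length is five.
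\end{corollary}

\begin{proof}
    The upper bounds are Theorems~\ref{thm:four} and~\ref{thm:five}. A real formula can be restricted
    to symmetric matrices, so $\ell \geq 4$ by Theorem~\ref{thm:lower}.

    Consider a formula with complex coefficients. As a polynomial identity it holds on
    $\mathbb C^{3 \times 3}$. Its factors vanish at $\mb U \diag(0,0,1) \mb U^{-1}$ for all real
    invertible $\mb U$. These values are rational functions of $\mb U$, so they vanish for complex
    $\mb U$ as well. In particular, the factors vanish on
    $\mathcal P \subset \Herm_3(\mathbb C)$. The identity
    \begin{equation}
        u_i v_i = \left( \frac{u_i + v_i}{2} \right)^2 + \left( \frac{u_i - v_i}{2 \iu} \right)^2
    \end{equation}
    turns the formula into $\Delta = \psi_1^2 + \dots + \psi_{2 \ell}^2$. As in
    Eq.~\eqref{eq:second-order}, we get $\sum_j (\mathrm D \psi_j(\mb P)[\mb X])^2 > 0$ for nonzero
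    $\mb X \in E_{\mb P}$, so these derivatives cannot all have zero real part. Their real parts
    define injective maps $E_{\mb P} \to \R^{2 \ell}$. Lemma~\ref{lem:bundle} with $\beta = 2$ gives
    $2 \ell \geq 7$, and hence $\ell \geq 4$.

    Finally, a formula of the shape \eqref{eq:sop-transposed} restricts to
    $\Delta = \sum_i w_i u_i^2$ on symmetric matrices. By Eq.~\eqref{eq:second-order}, the
    derivatives of those $u_i$ with $w_i > 0$ already define injective maps on the spaces
    $E_{\mb P}$. By Lemma~\ref{lem:bundle}, at least four weights are positive. For $\ell \leq 4$
    the formula would be a sum of four squares, contrary to Theorem~\ref{thm:domokos}.
\end{proof}

\section{Numerical stability}
\label{sec:stability}

We now check that the four-term formula does the job for which the longer one was designed. We use
the standard model~\cite{Higham}. The entries of $\A$ are exact inputs, each arithmetic operation
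has a relative error of at most $\epsmach < 1$, and there is no overflow or underflow. Constants and
the functions $\sqrt{\cdot}$, $\cos$ and $\arg$ are evaluated with a relative error bounded by a
fixed multiple of $\epsmach$. The letter $C$ denotes constants that depend neither on $\A$ nor on
$\epsmach$.

Throughout this section, $\A = \mb U \mb D \mb U^{-1} \in \R^{3 \times 3}$ with $\mb U$ real and
$\mb D$ real diagonal. We write $\kappa_2 = \|\mb U\|_2 \|\mb U^{-1}\|_2$ and
$\sigma = \|\dev(\A)\|_2$.

\begin{lemma}
    \label{lem:sqrt}
    Let $\widehat\Delta = \max(\fl(\Delta), 0)$, where $\fl(\Delta)$ is computed by
    Algorithm~\ref{alg:four}. Then
    \begin{equation}
        \bigl| \widehat\Delta^{1/2} - \Delta^{1/2} \bigr| \leq C \kappa_2^2 \, \sigma^3 \epsmach.
    \end{equation}
\end{lemma}

\begin{proof}
    If $\sigma = 0$, all computed quantities are zero. Otherwise put $e = \sigma^3 \epsmach$. The
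    off-diagonal entries and the differences $d_i$ are at most $2 \sigma$ in modulus, and each $d_i$
    is computed with relative error at most $\epsmach$. The factors are evaluated by fixed
    homogeneous cubic expressions in these numbers. Hence
    \begin{equation}
        |\fl(u_i)| \leq C \sigma^3, \qquad |\fl(u_i) - u_i| \leq C e, \qquad |\fl(v_i) - v_i| \leq C e.
    \end{equation}

    Scaling $\mb U$ to $\det(\mb U) = 1$ does not change $\kappa_2$. Its singular values
    $s_1 \geq s_2 \geq s_3$ then satisfy $s_1^3 = s_1^2 / (s_2 s_3) \leq \kappa_2^2$, and in the same
    way $\|\mb U^{-1}\|_2^3 \leq \kappa_2^2$. Eqs.~\eqref{eq:krylov-factored}
    and~\eqref{eq:factors} now give $|u_i|, |v_i| \leq C \kappa_2^2 \Delta^{1/2}$.

    The last line of the algorithm adds rounding errors of at most
    $C \epsmach \sum_i |\fl(u_i) \fl(v_i)| \leq C e \sum_i |\fl(v_i)|$. Since $\Delta \geq 0$,
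    replacing a negative result by zero does not increase the error. Altogether,
    \begin{equation}
        |\widehat\Delta - \Delta| \leq C e \left( \kappa_2^2 \Delta^{1/2} + e \right).
    \end{equation}
    If $\Delta^{1/2} \geq e$, the claim follows from
    $|\widehat\Delta^{1/2} - \Delta^{1/2}| \leq |\widehat\Delta - \Delta| / \Delta^{1/2}$. Otherwise
    it follows from $|\widehat\Delta^{1/2} - \Delta^{1/2}| \leq |\widehat\Delta - \Delta|^{1/2}$.
\end{proof}

For $J_2$ and $J_3$ we keep the expressions of Habera and Zilian~\cite{HZ2025}. In the notation of
Algorithm~\ref{alg:four}, and with $t_1 = d_1 + d_2$, $t_2 = d_0 - d_2$, $t_3 = -d_0 - d_1$, they read
\begin{equation}
    \begin{aligned}
        J_2 & = \tfrac16 (d_0^2 + d_1^2 + d_2^2) + p_0 + p_1 + p_2, \\
        J_3 & = m A_{20} + m' A_{02} + \tfrac13 (p_0 t_1 + p_1 t_2 + p_2 t_3) - \tfrac1{27} t_1 t_2 t_3.
    \end{aligned}
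    \label{eq:J2J3}
\end{equation}

\begin{theorem}
    \label{thm:stability}
    Let the eigenvalues be evaluated by Eq.~\eqref{eq:trig}, with $J_2$ and $J_3$ from
    Eq.~\eqref{eq:J2J3} and $\Delta$ from Algorithm~\ref{alg:four}. Negative computed values of $J_2$
    and $\Delta$ are replaced by zero, and $\arg(0) \coloneqq 0$. Then
    \begin{equation}
        |\fl(\lambda_k) - \lambda_k| \leq C \left( \|\A\|_2 + \kappa_2^4 \, \|\dev(\A)\|_2 \right) \epsmach,
        \qquad k \in \{1,2,3\}.
    \end{equation}
\end{theorem}

\begin{proof}
    If $\sigma = 0$, the only errors come from evaluating $I_1 / 3$. Let $\sigma > 0$. The squares
    of the eigenvalues of $\dev(\A)$ add up to $2 J_2$, so $\sigma^2 \leq 2 \kappa_2^2 J_2$. As in
    the proof of Lemma~\ref{lem:sqrt}, the computed invariants satisfy
    $|\widehat J_2 - J_2| \leq C \sigma^2 \epsmach$ and
    $|\widehat J_3 - J_3| \leq C \sigma^3 \epsmach$. In particular,
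    \begin{equation}
        \bigl| \widehat J_2^{1/2} - J_2^{1/2} \bigr| \leq C \sigma^2 \epsmach / J_2^{1/2}
        \leq C \kappa_2 \sigma \epsmach.
        \label{eq:radius}
    \end{equation}

    The number $z = 27 J_3 + \iu \sqrt{27 \Delta}$ has $|z|^2 = 108 J_2^3$. By
    Lemma~\ref{lem:sqrt}, its computed value satisfies
    $|\widehat z - z| \leq C \kappa_2^2 \sigma^3 \epsmach$. Both numbers lie in the closed upper
    half-plane, so $\widehat\varphi = \arg(\widehat z)$ satisfies
    $|\widehat\varphi - \varphi| \leq \pi |\widehat z - z| / |z|$. Indeed, this is trivial if the
    ratio $|\widehat z - z| / |z|$ is at least one, and otherwise the angle is at most the arcsine of
    that ratio. Therefore
    \begin{equation}
        J_2^{1/2} \, |\widehat\varphi - \varphi| \leq C \kappa_2^2 \sigma^3 \epsmach / J_2
        \leq C \kappa_2^4 \sigma \epsmach.
        \label{eq:angle}
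    \end{equation}

    Replacing $(J_2, \varphi)$ by $(\widehat J_2, \widehat\varphi)$ in Eq.~\eqref{eq:trig} changes
    $\lambda_k$ by at most a constant times the sum of the left-hand sides of
    Eqs.~\eqref{eq:radius} and~\eqref{eq:angle}. The remaining operations contribute at most
    $C \|\A\|_2 \epsmach$, because $\widehat J_2^{1/2} \leq C \|\A\|_2$ and all angles are bounded.
\end{proof}

\emph{Remark (conditioning of the eigenbasis).} The bound does not depend on the gaps between the
eigenvalues. For bounded $\kappa_2$ it has the same order as the Bauer--Fike bound
$C \kappa_2 \|\A\|_2 \epsmach$ that serves as the stability criterion in~\cite{HZ2025}. For large
$\kappa_2$ it can be much weaker, and we do not claim backward stability.

\section{Application: Symmetric $4 \times 4$ matrices}

Quaternions turn the eigenvalue problem for a symmetric $4 \times 4$ matrix into a singular value
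problem of order three, as in the Jacobi method of Mackey~\cite{Mackey}. This known correspondence
also carries formulas for the discriminant. We identify $\R^4$ with $\mathbb H$ through the basis
$1, \iu_1, \iu_2, \iu_3$, where the $\iu_a$ are the imaginary units. Let $\mb N_{ab}$ be the matrix of
the map $x \mapsto \iu_a \, x \, \bar\iu_b$. For $\A \in \Herm_4(\R)$, define a $3 \times 3$ matrix
$\mb M = \mb M(\A)$, linear in $\A$, by
\begin{equation}
    \mb M \coloneqq \left[ \tfrac12 \tr(\A \mb N_{ab}) \right]_{a,b=1}^{3}.
\end{equation}

\begin{lemma}
    \label{lem:resolvent}
    Every $\A \in \Herm_4(\R)$ satisfies $\Delta(\A) = \Delta(\mb M \mb M^\T)$.
\end{lemma}

\begin{proof}
    Every rotation $\mb Q$ of $\R^4$ has the form $x \mapsto p x \bar q$ with unit quaternions $p$
    and $q$. The matrix $\mb Q^\T \mb N_{ab} \mb Q$ represents the map
    $x \mapsto (\bar p \, \iu_a p) \, x \, \overline{(\bar q \, \iu_b q)}$. Conjugation by a unit
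    quaternion rotates the imaginary quaternions, so
    $\mb M(\mb Q \A \mb Q^\T) = \mb O_1 \mb M(\A) \mb O_2^\T$ with orthogonal $\mb O_1$ and
    $\mb O_2$. We may therefore assume that $\A = \diag(\lambda_1, \dots, \lambda_4)$.

    For $a \neq b$ the matrix $\mb N_{ab}$ has zero diagonal. The matrix $\mb N_{aa}$ fixes $1$ and
    $\iu_a$ and negates the other two units. Hence $\mb M = \diag(m_1, m_2, m_3)$ with
    \begin{equation}
        2 m_1 = \lambda_1 + \lambda_2 - \lambda_3 - \lambda_4, \quad
        2 m_2 = \lambda_1 - \lambda_2 + \lambda_3 - \lambda_4, \quad
        2 m_3 = \lambda_1 - \lambda_2 - \lambda_3 + \lambda_4.
    \end{equation}
    The differences of the eigenvalues of $\mb M \mb M^\T$ are
    \begin{equation}
        \begin{gathered}
            m_1^2 - m_2^2 = (\lambda_1 - \lambda_4)(\lambda_2 - \lambda_3), \qquad
            m_1^2 - m_3^2 = (\lambda_1 - \lambda_3)(\lambda_2 - \lambda_4), \\
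            m_2^2 - m_3^2 = (\lambda_1 - \lambda_2)(\lambda_3 - \lambda_4),
        \end{gathered}
    \end{equation}
    and the square of their product is $\Delta(\A)$.
\end{proof}

\begin{theorem}
    \label{thm:4x4}
    On $\Herm_4(\R)$, the minimal length of a sum-of-products formula is four, and the minimal
    length of a sum-of-squares formula is five.
\end{theorem}

\begin{proof}
    By Lemma~\ref{lem:resolvent}, the symmetric matrix $\mb M \mb M^\T$ is degenerate whenever $\A$
    is. Substituting it into Eq.~\eqref{eq:four} gives four products, and substituting it into
    Eq.~\eqref{eq:five} gives five squares.

    For the lower bounds we restrict a formula to $\A = \diag(\mb B, z)$ with
    $\mb B \in \Herm_3(\R)$ and $z \in \R$, where
    \begin{equation}
        \Delta(\A) = \Delta(\mb B) \det(z \mb I - \mb B)^2.
    \end{equation}
    In a sum of products we put $z = 2$ and divide each factor by $\det(2 \mb I - \mb B)$, which is
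    nonzero near $\mathcal P$. Theorem~\ref{thm:lower} gives $\ell \geq 4$. In a sum of $\ell$
    squares, each squared polynomial has degree at most three in $z$, since the leading coefficients
    of real squares cannot cancel. Comparing the coefficients of $z^6$ expresses $\Delta(\mb B)$ as a
    sum of $\ell$ squares, and $\ell \geq 5$ by Theorem~\ref{thm:domokos}.
\end{proof}

\section{Conclusion}

We have determined how short a formula for the discriminant of a $3 \times 3$ matrix can be if all of
its factors must vanish on the degenerate matrices. For real matrices, four products are necessary
and sufficient, and five are needed if the two factors of each term are related by transposition.
For Hermitian matrices over the real numbers, the complex numbers and the quaternions, the minimal
lengths are 4, 7 and 13, and the last two are attained by sums of squares. Real symmetric
$4 \times 4$ matrices need no more terms than those of order three.

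The four-term formula takes 33 multiplications of nonconstant quantities, and it gives forward stable
eigenvalues for matrices with real spectrum and a well-conditioned eigenbasis. We have not carried
out floating-point or timing experiments, so its error constants and its speed relative to the
14-term formula remain to be measured.

The minimal lengths for nonsymmetric and for complex Hermitian $4 \times 4$ matrices are not settled
here. They are the natural next cases, since four is the largest order for which eigenvalues can in
general be expressed by radicals.

\end{document}
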